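# Testing permutation invariance with sorting: dimension thresholds, anti-concentration, and breakdown of the multiplier bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation invariance of a $d$-variate distribution can be tested by comparing the empirical CDF at $t$ with its value at the sorted point, using the Gaussian multiplier bootstrap for the critical value. This test was introduced with a guarantee for $d=o(n^{1/7})$, together with the question of whether $d$ may be exponentially large. We determine the admissible dimension up to logarithmic factors. If $\mu$ is the null expectation of the statistic, the test is valid when $d^{3/2}$ is small compared with $\mu\sqrt n$, with no further assumption on the distribution. Beyond this point its size can tend to one. The threshold is $n^{1/3}$ over all non-degenerate invariant distributions, and $n^{1/2}$ over a class containing those with i.i.d. continuous coordinates. In particular, the question has a negative answer. The main new tool is an anti-concentration inequality, based on record values, that gains a factor of about $\sqrt d$ over the optimal bound for general Gaussian maxima.

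## 1 Introduction

When several measurements are taken on each subject, it is natural to ask whether their labels matter. Hollander (1971) gave a test for two measurements, and Harder & Stadtmüller (2017) and Kalina & Janáček (2023) treat related hypotheses in higher dimension. A test for growing dimension appears in the manuscript Anonymous (n.d.), whose numbering we follow; see also Chaimanowong & Zhu (2025). Its statistic is
$$T=\sup_{t\in[0,1]^d}\sqrt n\,|F_n(\operatorname{sort}t)-F_n(t)|,$$
where $F_n$ is the empirical CDF. Theorem 2.2 of that manuscript states that the multiplier bootstrap calibrates $T$ when $d=o(n^{1/7})$. The authors ask whether $d=o(e^{n^{1/7}})$ suffices.

After discretization, $T$ is a maximum of $p$ sums, where $\log p$ is of order $d$ up to a logarithm. The general theory of such maxima has advanced considerably since Chernozhukov et al. (2013), and Chernozhukov et al. (2026) have found the sharp Gaussian approximation rate. For $T$, their bound does not reach beyond $d=n^{1/3}$, even if the coordinates are independent. Since the bound is sharp in general, further progress has to use the structure of the statistic.

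In this paper, we show that the validity of the test is governed by the ratio
$$\frac{d^{3/2}}{\mu\sqrt n},\qquad \mu=\mathbb ET.$$
The test is valid when this ratio is below a negative power of $\log n$ (Theorem 2.1). It can reject a true null hypothesis with probability tending to one when the ratio is large (Theorem 2.2). Corollary 2.3 extracts the critical exponents $1/3$ and $1/2$.

The positive result has two ingredients. Section 3 shows that the Gaussian analogue of $T$ cannot concentrate at a scale much below $\mu/\sqrt d$. Section 4 compares $T$ and its bootstrap version with that Gaussian analogue through smooth test functions. Complete proofs are in the appendix.

**Notation.** The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$. For sequences, $a\ll b$ means $a/b\to0$. Throughout, $n\ge3$, $d\ge2$ and $\ell=\log n$. Superscripts index coordinates, inequalities between vectors are coordinatewise, and $[\cdot]$ is the indicator of a statement. The vector $\operatorname{sort}t$ is the nondecreasing rearrangement of $t$. For functions on $[0,1]^d$, the norm and inner product are those of $L^2(P)$.

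**Definition 1.1** A distribution $P$ on $[0,1]^d$, or a Borel subset of $[0,1]^d$, is *invariant* if every permutation of the coordinates preserves it. We put
$$A_t=\{x:x\le t\},\qquad f_t=1_{A_{\operatorname{sort}t}}-1_{A_t},\qquad K_\tau(x)=\#\{a:x^a>\tau\}.$$

## 2 Calibrating the sorted test with Gaussian multipliers

Let $X_1,\dots,X_n$ be i.i.d. with law $P$, and let $e_1,\dots,e_n$ be i.i.d. standard normal and independent of the data. The statistic, its bootstrap version and the critical value are
$$T=\sup_t\frac1{\sqrt n}\Big|\sum_{i=1}^nf_t(X_i)\Big|,\qquad W=\sup_t\frac1{\sqrt n}\Big|\sum_{i=1}^ne_if_t(X_i)\Big|,$$
$$c_W(\alpha)=\inf\{y:\mathbb P_e[W\le y]\ge1-\alpha\}.$$
Here $\mathbb P_e$ and $\mathbb E_e$ are conditional on the data. The test rejects when $T>c_W(\alpha)$.

**Theorem 2.1 (Validity)** *Let $P$ be any invariant distribution with $\mu:=\mathbb ET>0$. Then*
$$\sup_{\alpha\in(0,1)}\big|\mathbb P[T>c_W(\alpha)]-\alpha\big|\le C\left(\frac{d^{3/2}\log^{16}n}{\mu\sqrt n}\right)^{1/6}.$$

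Two population quantities give lower bounds on $\mu$:
$$\sigma=\sup_t\|f_t\|,\qquad \theta=\sup_\tau P(K_\tau=1).$$
The first is the largest standard deviation of the process. The second is the largest probability that exactly one coordinate exceeds a given level. Section A.7 shows that
$$\mu\gtrsim\sigma\ \text{ if } n\sigma^2\ge1,\qquad\quad \mu\gtrsim\sqrt{\theta d}\ \text{ if } n\theta\ge d.\tag{1}$$
For i.i.d. continuous coordinates, $\theta\ge(1-1/d)^{d-1}\ge1/e$.

**Theorem 2.2 (Breakdown)** *Let $d=d_n$ and $q=q_n\in(0,1]$ satisfy*
$$d\gg\sqrt{qn}\,\log n,\qquad qd\gg\log^2n,\qquad q\ge\min(1,d/n).$$
*There are invariant distributions $P_n$ with Lebesgue densities, with $\sigma\ge1/2$ and $\theta\ge q$, such that*
$$\mathbb P[T>c_W(\alpha)]\to1\quad\text{for every }\alpha\in(0,1).$$
*If $d\le n$, they also satisfy $\mu\gtrsim\sqrt{qd}$ for large $n$.*

With $\mu_0=\sqrt{qd}$, the first condition reads $d^{3/2}/(\mu_0\sqrt n)\gg\log n$. So among distributions with $\mu\gtrsim\mu_0$, the two theorems locate the same transition up to logarithms.

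**Corollary 2.3 (Thresholds)** *Call the test valid over a class of distributions if $\sup_\alpha|\mathbb P[T>c_W(\alpha)]-\alpha|\to0$ uniformly over the class.*

*(i) Over invariant distributions with $\sigma\ge1/2$, the test is valid if $d\ll n^{1/3}/\log^{11}n$. Its worst-case size tends to one if $d\gg n^{1/3}\log^{4/3}n$.*

*(ii) Over invariant distributions with $\theta\ge1/3$, the test is valid if $d\ll n^{1/2}/\log^{16}n$. Its worst-case size tends to one if $d\gg n^{1/2}\log n$.*

*The constants $1/2$ and $1/3$ bounding $\sigma$ and $\theta$ may be replaced by any smaller positive constants.*

**Remark.** Some non-degeneracy is unavoidable. If all coordinates equal the same uniform variable, the CDF is continuous but $T=W=0$. The proof in Anonymous (n.d.) uses a positive lower bound on the variances of some of the $f_t$, and its constants depend on that bound. Part (i) works under the corresponding assumption $\sigma\ge c$, and does not need continuity. Theorem 2.1 gives a polynomially small error whenever $d\le n^{1/3-\delta}$ in case (i), or $d\le n^{1/2-\delta}$ in case (ii), for fixed $\delta>0$.

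**Sketch of the proofs.** Replacing the data or the bootstrap by a Gaussian process moves the supremum by about $d/\sqrt n$. The Gaussian supremum is spread over a window of width at least about $\mu/\sqrt d$. The ratio of these two scales is the one in Theorem 2.1.

For Theorem 2.2, we let an observation have one large coordinate with probability $q$. The statistic then behaves like a sum of $d$ maxima of compensated Poisson processes, and the bootstrap like a sum of $d$ maxima of Gaussian random walks. Each Poisson maximum has the larger mean, and the discrepancies add up.

**Question.** The distributions in Theorem 2.2 are not product measures. Does the test also break down near $d=\sqrt n$ for the uniform distribution on the cube? We have also not optimized the exponent $1/6$ or the power of the logarithm in Theorem 2.1.

**Related work.** For centered summands with unit variances and entries bounded by $B$, Chernozhukov et al. (2026, Corollary 1) bound the Gaussian approximation error over rectangles by $CBn^{-1/2}\log(ep)\,\mathbb E\|Z\|_\infty$, where $Z$ is the Gaussian analogue. To apply this directly to $T$, one discards the thresholds with standard deviation below roughly $\mu/\sqrt d$ and standardizes the others. Up to logarithms, this produces the ratio $d^2/(\mu\sqrt n)$, and hence the exponents $1/4$ and $1/3$ in the two cases of Corollary 2.3.

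Lopes & Masini (2026) prove a bootstrap bound for general covariance that requires $\log p\ll n^{1/6}$. Vijaykumar (2026) allows vanishing variances when $\log p\ll n^{1/7}$. When $d$ is small, these general bounds can decay faster in $n$ than ours. Our improvement concerns the range of $d$.

A different calibration, which randomly permutes the coordinates within each observation, controls the level in every dimension (Hemerik & Goeman, 2018; Chiu & Bloem-Reddy, 2023). Theorem 2.2 is therefore a failure of the multiplier calibration, and not of the statistic. Its mechanism is a discreteness correction of the kind studied by Siegmund (1979), accumulated over $d$ coordinates.

## 3 Proving anti-concentration with records

Let $G$ be the isonormal process on $L^2(P)$, that is, the centered Gaussian process with $\mathbb EG(f)G(f')=\langle f,f'\rangle$. In this section, $P$ is invariant, $d\le n$, and $\Gamma\subset[0,1]$ is a set with $1\in\Gamma$ and $|\Gamma|\le n^5$. Put
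$$M=\max_{t\in\Gamma^d}|G(f_t)|.$$

**Theorem 3.1** *For $y\ge1/n$ and $0<\varepsilon\le y$,*
$$\mathbb P[y<M\le y+\varepsilon]\lesssim\frac{\varepsilon\sqrt d\,\ell^6}{y}+\frac1n.$$

The proof rests on three lemmas. The first says that a Gaussian maximum is spread out if its maximizer correlates with some member of a set of small Gaussian width.

**Lemma 3.2** *Let $\mathcal F$ and $\mathcal U=-\mathcal U$ be finite nonempty subsets of $L^2(P)$. Let $f^*$ be the almost surely unique maximizer of $G$ on $\mathcal F$. For all $y\in\mathbb R$ and $\varepsilon>0$,*
$$\mathbb E\Big(\max_{u\in\mathcal U}\langle f^*,u\rangle\,[y<G(f^*)\le y+\varepsilon]\Big)\le\varepsilon\,\mathbb E\max_{u\in\mathcal U}G(u).$$

**The record trick.** The first coordinate at which a point violates a sorted threshold must exceed all earlier coordinates. Under invariance, coordinate $j$ is such a record with probability at most $1/j$. As a result, sorted orthants have polylogarithmic width, although the class of all orthants can have width of order $\sqrt d$.

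**Lemma 3.3** *For every invariant set $O$,*
$$\mathbb E\max_{s\in\Gamma^d\ \mathrm{sorted}}G(1_{A_s\cap O})\lesssim\sqrt{P(O)}\,\log^{5/2}(2d).$$

Sorted orthants also correlate with the functions $f_t$. If $s=\operatorname{sort}t$ and $O$ is invariant, then $P(A_s\cap O)=P(A_t\cap O)$, and hence
$$\langle f_t,1_{A_s\cap O}\rangle=P(O\cap A_s\setminus A_t)=\tfrac12\|f_t1_O\|^2.\tag{2}$$
To use this when $\|f_t\|$ is small, we need an invariant set $O$ of comparably small probability. The last lemma supplies it.

**Lemma 3.4** *Suppose that $y>0$ and $\mathbb P[M\le y]>1/n$. Then for $\tau\in\Gamma$ and $0<k\le d/(16\ell)$,*
$$P(1\le K_\tau\le k)\lesssim y^2k/d.$$

The proofs are in Sections A.1–A.4.

**Related work.** For an arbitrary centered Gaussian vector in $\mathbb R^p$, Vijaykumar (2026) bounds the density of the maximum at $y>0$ by $4\log p/y$, building on Nazarov (2003), and shows that the order $\log p$ is optimal. Here that bound is of order $d\ell/y$. Theorem 3.1 replaces $d$ by $\sqrt d$, up to logarithms.

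Using convexity to bound Gaussian surface area goes back to Ball (1993). The preprint arXiv:2612.24214 also uses Gaussian integration by parts to bound the concentration of convex functions in terms of widths. Lemma 3.2 is a variant in which the directions come from a second set $\mathcal U$.

## 4 Comparing maxima with halving

To benefit from Theorem 3.1, we need a Gaussian comparison in which no general anti-concentration bound has already been used.

**Definition 4.1** A $C^1$ function $\phi:\mathbb R\to\mathbb R$ is *$(\kappa_1,\kappa_2)$-admissible* if $\phi'$ is log-concave, takes values in $[0,\kappa_1]$, and is $\kappa_2$-Lipschitz.

**Proposition 4.2** *Let $v_1,\dots,v_n$ be i.i.d. centered vectors in $[-1,1]^p$, $p\ge3$, with covariance $\Sigma$. Put $L=\log p$ and $\sigma_0^2=\max_j\Sigma_{jj}$. Let $S$, $S^e$ and $S^G$ be the largest coordinates of $\sum_iv_i$, of $\sum_ie_iv_i$ and of an $N(0,n\Sigma)$ vector. For every $(\kappa_1,\kappa_2)$-admissible $\phi$,*
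$$|\mathbb E\phi(S)-\mathbb E\phi(S^G)|+\mathbb E\big|\mathbb E_e\phi(S^e)-\mathbb E\phi(S^G)\big|\lesssim\ell^2\Lambda_n,$$
*where $\Lambda_n=\kappa_1L+\kappa_2(\sigma_0\sqrt{nL}+L)$.*

The proof is in Section A.5. It first replaces Gaussian multipliers by bounded ones, half of them at a time. It then views a Poisson sample as a random half of a sample of twice the size.

**Related work.** This proposition is auxiliary, and its scale $L/\sqrt n$ after normalization is that of Chernozhukov et al. (2026). Our derivative estimate, Lemma A.1, is closely related to their use of two Gaussian integrations by parts. It is also close to the "facet sensitivity" bound of Lopes & Masini (2026), which uses log-concavity and builds on estimates they attribute to Gao and Zhang.

## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.

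Anonymous. Permutation invariant functions: statistical tests, density estimation, and computationally efficient embedding. Manuscript, n.d.

K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.*, 10:411–420, 1993.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22:366–389, 1976.

W. Chaimanowong and Y. Zhu. Permutation invariant functions: statistical testing, density estimation, and metric entropy. *AISTATS*, PMLR 258:2908–2916, 2025.

V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 41:2786–2819, 2013.

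V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.

K. Chiu and B. Bloem-Reddy. Non-parametric hypothesis tests for distributional group symmetry. arXiv:2307.15834, 2023.

R. M. Dudley. *Uniform Central Limit Theorems*. Cambridge University Press, 1999.

M. Harder and U. Stadtmüller. Testing exchangeability of copulas in arbitrary dimension. *J. Nonparametr. Stat.*, 29:40–60, 2017.

J. Hemerik and J. Goeman. Exact testing with random permutations. *TEST*, 27:811–825, 2018.

M. Hollander. A nonparametric test for bivariate symmetry. *Biometrika*, 58:203–212, 1971.

*Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations.* Preprint, arXiv:2612.24214, 2026.

M. Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Math. J.*, 21:501–509, 1954.

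J. Kalina and P. Janáček. Testing exchangeability of multivariate distributions. *J. Appl. Stat.*, 50:3142–3156, 2023.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

M. E. Lopes and R. Masini. High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923, 2026.

F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807:169–187, 2003.

D. Siegmund. Corrected diffusion approximations in certain random walk problems. *Adv. Appl. Probab.*, 11:701–719, 1979.

S. Vijaykumar. A scale-free density bound for Gaussian maxima. arXiv:2605.29066, 2026.

## A Appendix

We use the following classical facts. Those without a reference are in Boucheron et al. (2013).

- *Maximal inequality and concentration.* The maximum of $N$ centered sub-Gaussian variables with variance factor $a^2$ has mean at most $a\sqrt{2\log N}$. If they are jointly Gaussian, the maximum minus its mean is sub-Gaussian with variance factor $a^2$.
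- *Sudakov–Fernique.* Of two centered Gaussian vectors, one whose increments all have at least as large a variance has at least as large an expected maximum.
- *Efron–Stein.* For a function $\Psi$ of independent variables, $\operatorname{Var}\Psi\le\sum_i\mathbb E(\Psi-\Psi_i)^2$ whenever $\Psi_i$ does not depend on the $i$th variable.
- *Anderson (1955).* For independent centered Gaussian vectors $Y,Y'$, we have $\mathbb P[\|Y+Y'\|_\infty\le y]\le\mathbb P[\|Y\|_\infty\le y]$.
- *Brascamp & Lieb (1976).* A probability measure with a log-concave density relative to $N(0,I)$ has covariance at most $I$.
- *Lévy (see Ledoux & Talagrand, 1991).* Partial sums of independent symmetric vectors in a normed space satisfy $\mathbb P[\max_{k\le n}\|S_k\|>y]\le2\mathbb P[\|S_n\|>y]$.
- *Kac (1954).* A random walk from zero with integrable i.i.d. steps satisfies $\mathbb E\max_{0\le k\le m}S_k=\sum_{k=1}^m\mathbb E(S_k)_+/k$.

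A *dyadic* integer is one of $1,2,4,\dots$.

### A.1 Proof of Lemma 3.2

**Proof:** Identify the span of $\mathcal F\cup\mathcal U$ with a Euclidean space, so that $G(f)=\langle g,f\rangle$ with $g$ standard normal. Let $h(z)=\max_{u\in\mathcal U}\langle z,u\rangle\ge0$. For $\beta>0$, define
$$F_\beta(z)=\frac1\beta\log\sum_{f\in\mathcal F}e^{\beta\langle z,f\rangle},\qquad h_\beta(z)=\frac1\beta\log\sum_{u\in\mathcal U}e^{\beta\langle z,u\rangle},\qquad V=(\nabla h_\beta)\circ\nabla F_\beta.$$
The vector field $V$ has three properties.

1. It takes values in the convex hull of $\mathcal U$, so $\langle g,V(g)\rangle\le h(g)$.
2. Its divergence is the trace of a product of two positive semidefinite Hessians, so it is nonnegative.
3. By convexity of $h_\beta$,
$$\langle\nabla F_\beta,V\rangle\ge h_\beta(\nabla F_\beta)-h_\beta(0)\ge h(\nabla F_\beta)-\beta^{-1}\log|\mathcal U|.$$

Let $\phi:\mathbb R\to[0,1]$ be smooth and nondecreasing with bounded derivative. Gaussian integration by parts gives
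$$\mathbb E\,\phi'(F_\beta)\langle\nabla F_\beta,V\rangle=\mathbb E\,\phi(F_\beta)\big(\langle g,V\rangle-\operatorname{div}V\big)\le\mathbb Eh(g).$$
As $\beta\to\infty$, we have $F_\beta(g)\to G(f^*)$ and $\nabla F_\beta(g)\to f^*$ almost surely. Property 3 and bounded convergence give $\mathbb E\,\phi'(G(f^*))h(f^*)\le\mathbb Eh(g)$.

For any $\varepsilon'>\varepsilon$, we can choose $\phi$ with $\phi'\ge1/\varepsilon'$ on $[y,y+\varepsilon]$. Letting $\varepsilon'\downarrow\varepsilon$ proves the lemma. $\square$

### A.2 Proof of Lemma 3.3

**Proof:** Define measures on $[0,1]$ by
$$\rho_j(I)=P\big(O\cap\{x^j\in I,\ x^j>x^i\text{ for all }i<j\}\big).$$
By invariance, $\rho_m$ has mass at most $P(O)/m$. Also $\rho_j\le\rho_m$ for $j\ge m$: drop the conditions with $i\ge m$ and interchange coordinates $j$ and $m$.

Let $s,s'$ be sorted, let $x\in A_s\setminus A_{s'}$, and let $j$ be the first index with $x^j>s'^j$. Then $x^j\in(s'^j,s^j]$, and $x^i\le s'^i\le s'^j<x^j$ for $i<j$. The same holds with $s$ and $s'$ interchanged, so
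$$\|1_{A_s\cap O}-1_{A_{s'}\cap O}\|^2\le\sum_{m\le d\text{ dyadic}}\ \sum_{m\le j<2m,\ j\le d}\big|\rho_m[0,s^j]-\rho_m[0,s'^j]\big|.$$
The right side is the increment variance of $\sum_m\sum_jB_j(\rho_m[0,s^j])$, where the $B_j$ are independent Brownian motions. By Sudakov–Fernique and Brownian scaling, the expectation in the lemma is at most
$$\sum_{m\le d\text{ dyadic}}\sqrt{P(O)/m}\;b_m,\qquad b_m:=\mathbb E\sup_{0\le z_1\le\dots\le z_m\le1}\sum_{j=1}^mB_j(z_j).$$

To bound $b_m$, round the $z_j$ down to multiples of $2^{-k}$, for $k=0,1,\dots$. The number of rounded sequences at level $k$ is
$$\binom{m+2^k}{m}\le\min\{(m+1)^{2^k},(2^k+1)^m\}.$$
Each one determines its predecessor at level $k-1$, where level $-1$ is the zero sequence. The corresponding increment has variance at most $m2^{-k}$. The maximal inequality and continuity of the paths give
$$b_m\le\sum_{2^k\le m}\sqrt{2m\log(m+1)}+\sum_{2^k>m}m\sqrt{2^{1-k}(k+1)}\lesssim\sqrt m\,\log^{3/2}(2m).$$
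Summing over dyadic $m\le d$ completes the proof. $\square$

### A.3 Proof of Lemma 3.4

**Proof:** Fix a dyadic $j\le k$, and put $O=\{j\le K_\tau<2j\}$ and $r=\lfloor d/(8j)\rfloor$. Then $r\ge d/(16j)\ge\ell$. It suffices to show $P(O)\lesssim y^2j/d$ and sum over $j$. We may assume $P(O)>0$.

For $a\le2r$, let $E_a$ be the part of $O$ on which $a$ is the only index in $\{1,\dots,2r\}$ with $x^a>\tau$. These sets are disjoint and have a common probability $w$. Given $K_\tau=k'\in[j,2j)$, the coordinates above $\tau$ form a uniform $k'$-subset. By a union bound, the conditional probability of $E_a$ is at least
$$\frac{k'}d\Big(1-(2r-1)\frac{k'-1}{d-1}\Big)\ge\frac jd\Big(1-\frac{4rj}d\Big)\ge\frac j{2d}.$$
Thus $w\ge jP(O)/(2d)$.

Let $E=\bigcup_aE_a$. Let $S$ contain one index from each pair $\{2b-1,2b\}$, $b\le r$, and let $S'$ contain the other indices of these pairs. Write $t(S)$ for the vector equal to $\tau$ on $S$ and to $1$ elsewhere. Since $\operatorname{sort}t(S)=\operatorname{sort}t(S')$,
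$$(f_{t(S)}-f_{t(S')})1_E=\sum_{a\in S}1_{E_a}-\sum_{a\in S'}1_{E_a}.$$
Maximizing over $S$ gives
$$2\max_{t\in\Gamma^d}|G(f_t1_E)|\ge\sum_{b\le r}|G(1_{E_{2b}})-G(1_{E_{2b-1}})|=\sqrt{2w}\sum_{b\le r}|g_b|,$$
with $g_b$ i.i.d. standard normal.

The processes $G(f_t1_E)$ and $G(f_t1_{E^c})$ are independent. With $z=y\sqrt{2/w}$, Anderson's inequality yields
$$\frac1n<\mathbb P[M\le y]\le\mathbb P\Big[\sum_{b\le r}|g_b|\le z\Big]\le\frac{z^r}{r!}\le\Big(\frac{ez}r\Big)^r.$$
Here we used that $|g_b|$ has density at most one. As $r\ge\ell$, this forces $z>r/e^2$. Hence $w\lesssim y^2/r^2$ and $P(O)\le2dw/j\lesssim y^2j/d$. $\square$

### A.4 Proof of Theorem 3.1

**Proof:** We may assume that $n$ exceeds a universal constant and that $\mathbb P[M\le2y]>1/n$, since otherwise the claim is immediate.

*Step 1: decomposition by the largest coordinate.* For $t\in\Gamma^d$, write $s=\operatorname{sort}t$ and set $s^j=1$ for $j>d$. For dyadic $m\le d$, define
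$$f_{t,m}(x)=f_t(x)\,\big[s^m<\max_ax^a\le s^{2m}\big].$$
Since $f_t$ vanishes when $\max_ax^a\le s^1$, we have $f_t=\sum_mf_{t,m}$. There are at most $2\ell$ terms.

Where $\max_ax^a\le s^{2m}$, every constraint with threshold at least $s^{2m}$ holds automatically. So $f_{t,m}$ is determined by the positions and values of the $\min(2m,d)$ smallest entries of $t$. For each $m$, there are therefore at most $(d|\Gamma|)^{2m}\le e^{12m\ell}$ such functions. By a union bound, the event
$$\mathcal E=\big\{|G(f_{t,m})|\le6\sqrt{m\ell}\,\|f_{t,m}\|\text{ for all }t,m\big\}$$
has probability at least $1-1/n$. On $\mathcal E\cap\{M>y\}$, any maximizing $t$ has a dyadic $m\le d$ with
$$\|f_{t,m}\|\ge\frac y{12\sqrt m\,\ell^{3/2}}.\tag{3}$$

*Step 2: the directions.* Put $O_{\tau,m}=\{1\le K_\tau\le4\ell d/m\}$. Let $\mathcal U$ consist of zero, the following functions, and their negatives:

(a) $f_{t,m}/\|f_{t,m}\|$, for dyadic $m<64\ell^2$ with $\|f_{t,m}\|>0$;

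(b) $1_{A_s\cap O_{\tau,m}}/\sqrt{P(O_{\tau,m})}$, for sorted $s\in\Gamma^d$, $\tau\in\Gamma$ and dyadic $m\in[64\ell^2,d]$ with $P(O_{\tau,m})>0$.

All these functions have norm at most one. Family (a) has at most $e^{C\ell^3}$ members, so the expected maximum of $G$ over it is at most $C\ell^{3/2}$. For each $(\tau,m)$ and each sign, Lemma 3.3 bounds the expected maximum over (b) by $C\ell^{5/2}$. There are at most $4\ell n^5$ such subfamilies. Gaussian concentration and the maximal inequality give
$$\mathbb E\max_{u\in\mathcal U}G(u)\lesssim\ell^{5/2}.\tag{4}$$

*Step 3: correlation.* We claim that (3) implies
$$\max_{u\in\mathcal U}\langle f_t,u\rangle\gtrsim\frac y{\sqrt d\,\ell^{7/2}}.\tag{5}$$
If $m<64\ell^2$, this follows from (a), because $\langle f_t,f_{t,m}\rangle=\|f_{t,m}\|^2$.

Suppose $m\ge64\ell^2$, and put $\tau=s^m$ and $O=O_{\tau,m}$. Where $f_{t,m}\ne0$, we have $K_\tau\ge1$ and $x\in A_t\cup A_s$. Membership in either orthant forces $m$ specified coordinates to be at most $\tau$. Given $K_\tau=k$, this has probability at most $(1-m/d)^k\le e^{-km/d}$. Hence
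$$\|f_{t,m}1_{O^c}\|^2\le2n^{-4}.$$
On the other hand, (3) and $y\ge1/n$ give $\|f_{t,m}\|^2\ge(144n^3\ell^3)^{-1}\ge4n^{-4}$ for large $n$. It follows that $P(O)>0$ and
$$\|f_t1_O\|^2\ge\tfrac12\|f_{t,m}\|^2\gtrsim\frac{y^2}{m\ell^3}.$$
Since $4\ell d/m\le d/(16\ell)$, Lemma 3.4 applied at $2y$ gives $P(O)\lesssim y^2\ell/m$. By (2),
$$\Big\langle f_t,\frac{1_{A_s\cap O}}{\sqrt{P(O)}}\Big\rangle=\frac{\|f_t1_O\|^2}{2\sqrt{P(O)}}\gtrsim\frac y{\sqrt m\,\ell^{7/2}}.$$
This proves (5). By symmetry of $\mathcal U$, the same bound holds for $-f_t$.

*Step 4: conclusion.* Apply Lemma 3.2 to $\mathcal F=\{\pm f_t:t\in\Gamma^d\}$. By (4) and (5),
$$\frac y{\sqrt d\,\ell^{7/2}}\;\mathbb P\big[\mathcal E\cap\{y<M\le y+\varepsilon\}\big]\lesssim\varepsilon\ell^{5/2}.$$
Together with $\mathbb P[\mathcal E^c]\le1/n$, this is the assertion. $\square$

### A.5 Proof of Proposition 4.2

We begin with deterministic vectors $b\in\mathbb R^p$ and $w_1,\dots,w_N\in[-\delta,\delta]^p$. For $z\in\mathbb R^N$ and a standard normal $g\in\mathbb R^N$, put
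$$F(z)=\max_j\Big(b_j+\sum_iz_iw_{ij}\Big),\qquad\Phi=\phi\circ F,\qquad\Phi_s(z)=\mathbb E\Phi(z+sg).$$
Write $V^2=\max_j\sum_iw_{ij}^2$ and $\Lambda=\kappa_1L+\kappa_2V\sqrt L$. The next two bounds do not depend on $b$.

**Lemma A.1** *For $0<s\le1$ and all $z$, we have $\sum_i|\partial_i^3\Phi_s(z)|\lesssim\delta\Lambda/s^2$.*

**Proof:** Let $J$ be the smallest maximizing index in $F(z+sg)$, and let $\psi=\phi'(F(z+sg))/\kappa_1\in[0,1]$. Both are functions of $g$. Differentiating once inside the expectation and twice through the Gaussian density gives
$$\partial_i^3\Phi_s(z)=\kappa_1s^{-2}\,\mathbb E\big((g_i^2-1)\psi\,w_{iJ}\big).$$
Put $q_j=\mathbb E(\psi[J=j])$ and omit the indices with $q_j=0$. Let $Q_j$ have density $\psi[J=j]/q_j$ relative to $N(0,I)$, and let $m_j$ be its mean.

The set $\{J=j\}$ is convex, and $F(z+sg)$ is affine in $g$ on it. So the density of $Q_j$ is log-concave, and Brascamp–Lieb gives $\operatorname{Var}_{Q_j}(g_i)\le1$. Therefore
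$$|\mathbb E_{Q_j}(g_i^2-1)|\le m_{ji}^2+1-\operatorname{Var}_{Q_j}(g_i)=2m_{ji}^2+\mathbb E_{Q_j}(1-g_i^2).$$
Summing over $i$ and $j$,
$$\sum_i|\partial_i^3\Phi_s(z)|\le\frac{\delta\kappa_1}{s^2}\Big(2\sum_jq_j|m_j|^2+\mathbb E\,\psi\,(N-|g|^2)\Big).$$

By Jensen's inequality, $e^{|m_j|^2}\le\mathbb E_{Q_j}e^{\langle m_j,g\rangle}\le e^{|m_j|^2/2}/q_j$. Since $\sum_jq_j\le1$,
$$\sum_jq_j|m_j|^2\le2\sum_jq_j\log(1/q_j)\le2(L+1).\tag{6}$$
Finally, $\psi$ is Lipschitz, so integration by parts gives
$$\mathbb E\,\psi\,(N-|g|^2)=-\mathbb E\langle g,\nabla\psi\rangle\le\frac{\kappa_2s}{\kappa_1}\,\mathbb E\max_j\Big|\sum_ig_iw_{ij}\Big|\lesssim\frac{\kappa_2}{\kappa_1}V\sqrt L.\qquad\square$$

**Lemma A.2** *Let $\xi_1,\dots,\xi_N$ be i.i.d. with mean zero, variance one and $|\xi_i|\le4$. Then*
$$|\mathbb E\Phi(\xi)-\mathbb E\Phi(g)|\lesssim\delta\Lambda\log^2(N+2).$$

**Proof:** Let $\zeta$ have i.i.d. coordinates whose law is the equal mixture of $N(0,1)$ and the law of $\xi_1$. Put $h(u)=\mathbb E\Phi_{\sqrt u}(\sqrt{1-u}\,\zeta)$. For $0<u<1$, the heat equation gives
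$$h'(u)=\tfrac12\sum_i\mathbb E\big(\chi_i'(\zeta_i)-\zeta_i\chi_i(\zeta_i)\big),$$
where $\chi_i$ is $(1-u)^{-1/2}(\partial_i\Phi_{\sqrt u})(\sqrt{1-u}\,\zeta)$, regarded as a function of $\zeta_i$.

Condition on the other coordinates. The Gaussian half of the mixture contributes zero. For the other half, expand $\chi_i$ and $\chi_i'$ at zero with integral remainders. The terms in $\chi_i(0)$ and $\chi_i'(0)$ have mean zero, so
$$\big|\mathbb E\big(\chi_i'(\xi_i)-\xi_i\chi_i(\xi_i)\big)\big|\le2\int_{-4}^4|\chi_i''|\lesssim\mathbb E|\chi_i''(\zeta_i)|.$$
The last step holds because the law of $\zeta_i$ dominates a constant multiple of Lebesgue measure on $[-4,4]$.

Since $\chi_i''=\sqrt{1-u}\,\partial_i^3\Phi_{\sqrt u}$, Lemma A.1 gives $|h'(u)|\lesssim\delta\Lambda/u$. The Lipschitz property of $\Phi$ also gives $|h(u)-h(0)|\le2\kappa_1\delta N\sqrt u$. Splitting at $u=(N+2)^{-2}$, we obtain
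$$|\mathbb E\Phi(\zeta)-\mathbb E\Phi(g)|\lesssim\delta\Lambda\log(N+2).\tag{7}$$

Now let $\xi^{(k)}$ have independent coordinates, each equal to $g_i$ with probability $2^{-k}$ and to $\xi_i$ otherwise. Replacing the Gaussian coordinates of $\xi^{(k)}$ by copies of $\zeta_1$ produces the law of $\xi^{(k+1)}$. Condition on which coordinates are Gaussian and on the values of the others, and absorb those values into $b$. Neither $N$ nor $V$ increases, so (7) bounds the cost of each step.

We start from $\xi^{(0)}=g$. After $k=\lceil\log_2(N+2)\rceil$ steps, $|\mathbb E\Phi(\xi^{(k)})-\mathbb E\Phi(\xi)|\le2\kappa_1\delta N2^{-k}\le2\kappa_1\delta$. $\square$

**Proof of Proposition 4.2:** Extend $(v_i)$ to an infinite i.i.d. sequence, and let $(r_i)$ be independent random signs. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E\max_j\sum_{i\le m}v_{ij}^2\le\log\sum_j\mathbb E\exp\Big(\sum_{i\le m}v_{ij}^2\Big)\le L+2m\sigma_0^2.\tag{8}$$
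By Lemma A.2 and (8), replacing $e_i$ by $r_i$ changes $\mathbb E\phi(S^e)$ by at most $C\ell^2\Lambda_n$. To treat the unconditional expectations, it therefore suffices to consider the summands
$$\tilde v_i=\big(a+\sqrt{1-a^2}\,r_i\big)v_i,\qquad a\in\{0,1\}.$$

*Step 1: a Poisson sample size.* Let $F_m$ be the largest coordinate of $\sum_{i\le m}\tilde v_i$, first attained at the index $J_m$. Then
$$F_{m+1}=F_m+\tilde v_{m+1,J_m}+R_m,\qquad R_m\ge0.$$
Given the first $m$ summands, the middle term has mean zero and variance at most $\sigma_0^2$. Hence $\mathbb ER_m=\mathbb EF_{m+1}-\mathbb EF_m$, and
$$|\mathbb E\phi(F_{m+1})-\mathbb E\phi(F_m)|\le\kappa_1(\mathbb EF_{m+1}-\mathbb EF_m)+\kappa_2\sigma_0^2/2.$$
The sequence $\mathbb EF_m$ is nondecreasing, and $\mathbb EF_m/m$ is nonincreasing by Jensen's inequality. So $|\mathbb EF_m-\mathbb EF_n|\le|m-n|\,\mathbb EF_n/n$. Also $\mathbb EF_n\le\sqrt{2nL}$ by the maximal inequality. Replacing $n$ by an independent Poisson variable with mean $n$ thus costs at most
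$$\kappa_1\sqrt{2L}+\kappa_2\sigma_0^2\sqrt n\lesssim\Lambda_n.$$

*Step 2: doubling the sample.* For $k\ge0$, let $N_k$ be an independent Poisson variable with mean $2^kn$, and put
$$a_k=2^{-k}a,\qquad b_k=(2^{-k}-a_k^2)^{1/2},\qquad Y_k=\sum_{i\le N_k}(a_k+b_kr_i)v_i.$$
Then $Y_0$ is the Poisson sum from Step 1. By thinning, $Y_k$ has the law of $\sum_{i\le N_{k+1}}\omega_i(a_k+b_kr_i)v_i$, where the $\omega_i$ are independent Bernoulli$(1/2)$ variables.

These multipliers have mean $a_{k+1}$ and variance $b_{k+1}^2\in[2^{-k-2},2^{-k-1}]$, and they differ from their mean by at most $2\cdot2^{-k/2}$. So they equal $a_{k+1}+b_{k+1}\xi_i$, with $\xi_i$ as in Lemma A.2.

Condition on $N_{k+1}$ and $(v_i)$, and apply Lemma A.2 to both $(\xi_i)$ and $(r_i)$, with $w_i=b_{k+1}v_i$ and offset $a_{k+1}\sum_{i\le N_{k+1}}v_i$. We may take $\delta=2^{-k/2}$, and (8) gives $\mathbb EV^2\le L+2n\sigma_0^2$. By Cauchy–Schwarz and $\mathbb E\log^4(N_{k+1}+2)\lesssim(k+\ell)^4$,
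$$\big|\mathbb E\phi(\max_jY_{k,j})-\mathbb E\phi(\max_jY_{k+1,j})\big|\lesssim2^{-k/2}(k+\ell)^2\Lambda_n.$$
These errors sum to at most $C\ell^2\Lambda_n$.

The vectors $Y_k$ are centered compound Poisson vectors with covariance $n\Sigma$, and their jumps tend uniformly to zero. They converge in law to $N(0,n\Sigma)$, and their bounded second moments give convergence of the expectations above. Thus $\mathbb E\phi(S)$ and $\mathbb E\phi(S^e)$ are both within $C\ell^2\Lambda_n$ of $\mathbb E\phi(S^G)$.

*Step 3: dependence on the data.* Let $\Psi=\mathbb E_e\phi(S^e)$, and let $J$ be the smallest maximizing index in $S^e$. Define $S^e_i$, $\Psi_i$ and $J_i$ in the same way with the $i$th summand deleted. Then
$$e_iv_{iJ_i}\le S^e-S_i^e\le e_iv_{iJ},$$
and $(S_i^e,J_i)$ is independent of $(e_i,v_i)$. The expansion used in Step 1 gives
$$|\Psi-\Psi_i|\le\kappa_1\mathbb E_e(e_iv_{iJ})+\tfrac12\kappa_2\mathbb E_ev_{iJ_i}^2.$$
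Put $q_j=\mathbb P_e[J=j]$ and $m_j=\mathbb E_e(e\mid J=j)$. By Jensen's inequality and (6) with $\psi=1$,
$$\sum_i\big(\mathbb E_e\,e_iv_{iJ}\big)^2=\sum_i\Big(\sum_jq_jv_{ij}m_{ji}\Big)^2\le\sum_jq_j|m_j|^2\lesssim L.$$
Also $\mathbb E(\mathbb E_ev_{iJ_i}^2)^2\le\mathbb Ev_{iJ_i}^2\le\sigma_0^2$. Efron–Stein now gives $\operatorname{Var}\Psi\lesssim\kappa_1^2L+\kappa_2^2n\sigma_0^2\lesssim\Lambda_n^2$, which completes the proof. $\square$

### A.6 Proof of Theorem 2.1

**Proof:** Put $\Delta=d^{3/2}\ell^{16}/(\mu\sqrt n)$ and $\eta=\Delta^{1/6}$. We may assume that $\Delta$ is below a small universal constant. Since $\mu\le\sqrt n$, we have $\Delta\ge d^{3/2}/n$. In particular, $d\le n$ and $1/n\le\eta$.

*Step 1: discretization.* Let $\Gamma$ consist of $0$, $1$ and the $i/n^4$ quantiles of the common marginal distribution, for $1\le i<n^4$. Each open gap between consecutive points of $\Gamma$ has marginal probability at most $n^{-4}$. Let $T_0$ and $W_0$ be the versions of $T$ and $W$ with $t$ restricted to $\Gamma^d$.

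Outside an event of probability at most $dn^2\cdot n^{-4}\le1/n$, there are no $a$ and $i\ne i'$ for which $X_i^a$ and $X_{i'}^a$ lie in the same gap. In that case, rounding $t$ down to $\Gamma^d$ changes $[X_i\le t]$ for at most $d$ observations. Rounding commutes with sorting, so
$$0\le T-T_0\le\frac{2d}{\sqrt n},\qquad0\le W-W_0\le\frac{2d}{\sqrt n}\max_i|e_i|.$$
On the exceptional event we use $T\le\sqrt n$ and $\mathbb E_eW\le\sqrt n$. Altogether,
$$\mathbb E|T-T_0|+\mathbb E|W-W_0|\lesssim d\sqrt{\ell/n}.$$

The vectors $v_i=(\pm f_t(X_i))_{t\in\Gamma^d}$ are centered by invariance, and $L\lesssim d\ell$. Let $M$ be as in Section 3, and note that $\sigma_0=\max_{t\in\Gamma^d}\|f_t\|$. For a $(\kappa_1,\kappa_2)$-admissible $\phi$, Proposition 4.2 applied to $\phi(\cdot/\sqrt n)$ now gives
$$|\mathbb E\phi(T)-\mathbb E\phi(M)|+\mathbb E|\mathbb E_e\phi(W)-\mathbb E\phi(M)|\lesssim\kappa_1\frac{d\ell^3}{\sqrt n}+\kappa_2\Big(\frac{\sigma_0\sqrt d\,\ell^{5/2}}{\sqrt n}+\frac{d\ell^3}n\Big).\tag{9}$$
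Taking $\phi(z)=z$ shows that $|\mathbb EM-\mu|\lesssim\Delta\mu$. Hence
$$\mu/2\le\mathbb EM\le2\mu,\qquad0<\sigma_0\le\sqrt{\pi/2}\;\mathbb EM\lesssim\mu.$$

*Step 2: uniform anti-concentration.* If $\mathbb EM\ge\sigma_0\sqrt{8\ell}$, Gaussian concentration gives $\mathbb P[M\le\mu/4]\le1/n$. Otherwise, a coordinate of maximal variance gives $\mathbb P[M\le y]\le y/\sigma_0\lesssim y\sqrt\ell/\mu$ for all $y>0$. With $y_0=\eta\mu/\sqrt\ell$, both cases yield $\mathbb P[M\le2y_0]\lesssim\eta$.

The definition of $\Delta$ shows that $y_0\ge n^{-1/2}$. Put
$$\varepsilon=\frac{\eta y_0}{\sqrt d\,\ell^6}=\frac{\eta^2\mu}{\sqrt d\,\ell^{13/2}}.$$
Using Theorem 3.1 for $y\ge y_0$ and the preceding bound for $y<y_0$, we get
$$\sup_{y\in\mathbb R}\mathbb P[y<M\le y+\varepsilon]\lesssim\eta.\tag{10}$$

*Step 3: distribution functions.* Let $\phi$ be the CDF of the symmetric triangular distribution on an interval of length $\varepsilon$. It is $(2/\varepsilon,4/\varepsilon^2)$-admissible, so the right side of (9) is at most a constant times
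$$\frac\Delta{\eta^2}+\frac\Delta{\eta^4}+\frac{\Delta^2}{\eta^4}\lesssim\eta^2.$$
The intervals $[y-\varepsilon,y]$ and $[y,y+\varepsilon]$ give two functions that enclose the indicator of $(y,\infty)$. By (10) and Markov's inequality, there is a universal $C_1$ such that, for each fixed $y$,
$$|\mathbb P[T\le y]-\mathbb P[M\le y]|\le C_1\eta,\qquad\mathbb P\Big[|\mathbb P_e[W\le y]-\mathbb P[M\le y]|>C_1\eta\Big]\le C_1\eta.$$

*Step 4: quantiles.* The law of $M$ has no atoms, because $\sigma_0>0$. If $\alpha+2C_1\eta<1$, choose $y$ with $\mathbb P[M>y]=\alpha+2C_1\eta$. Then $c_W(\alpha)\ge y$ with probability at least $1-C_1\eta$, so
$$\mathbb P[T>c_W(\alpha)]\le\mathbb P[T>y]+C_1\eta\le\alpha+4C_1\eta.$$
If $\alpha>2C_1\eta$, choose $y$ with $\mathbb P[M>y]=\alpha-2C_1\eta$. Then $c_W(\alpha)\le y$ with probability at least $1-C_1\eta$, so $\mathbb P[T>c_W(\alpha)]\ge\alpha-4C_1\eta$. For the remaining values of $\alpha$, the respective bounds are trivial. $\square$

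### A.7 Proof of (1) and Corollary 2.3

**Proof of (1):** Let $R$ be a sum of i.i.d. centered variables with values in $\{-1,0,1\}$, and suppose $v=\mathbb ER^2\ge1/2$. Then $\mathbb ER^4\le3v^2+v$, and Hölder's inequality gives
$$\mathbb E|R|\ge v^{3/2}/(\mathbb ER^4)^{1/2}\gtrsim\sqrt v.$$
Applying this to $\sum_if_t(X_i)$, with $\|f_t\|^2\ge\sigma^2/2$, proves the first bound.

For the second, fix $\tau$ with $P(K_\tau=1)\ge\theta/2$. Let $N_a$ count the observations whose only coordinate above $\tau$ is the $a$th. From each pair $\{2b-1,2b\}$, $b\le d/2$, put an index with the larger count in $S$ and the other in $S'$. With $t(S)$ as in Section A.3,
$$2\sqrt n\,T\ge\sum_i\big([X_i\le t(S')]-[X_i\le t(S)]\big).$$
The observations with $K_\tau=1$ contribute $\sum_b|N_{2b}-N_{2b-1}|$. Given their indices and values, the sets $S,S'$ are fixed and the other observations have an invariant law. The others therefore contribute zero in expectation. Since $\operatorname{Var}(N_{2b}-N_{2b-1})\ge n\theta/d\ge1$, we obtain $\sqrt n\,\mu\gtrsim d\sqrt{n\theta/d}$. $\square$

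**Proof of Corollary 2.3:** The validity statements follow from Theorem 2.1 and (1). For the breakdown in (ii), take $q=1$ in Theorem 2.2. For (i), let $\gamma_n=d^3/(n\ell^4)\to\infty$ and take
$$q=\min\big\{1,\ \max(d/n,\ \sqrt{\gamma_n}\,\ell^2/d)\big\}.$$
Then $q\ge\min(1,d/n)$, and
$$\frac{qn\ell^2}{d^2}\le\max\Big(\frac{\ell^2}d,\gamma_n^{-1/2}\Big)\to0,\qquad\frac{qd}{\ell^2}\ge\min\Big(\frac d{\ell^2},\sqrt{\gamma_n}\Big)\to\infty.$$
So Theorem 2.2 applies. $\square$

### A.8 Proof of Theorem 2.2

**Proof:** We work on $[0,3]^d$, since rescaling changes neither $T$ nor $W$. Put
$$\nu=qn,\qquad\lambda=\nu/d,\qquad b_n=\sqrt\nu\,\ell.$$
If $q<1$, the hypotheses give $d\le\nu\le n$ and $\nu^2\ge\nu d\gg n$. So in all cases $\nu\ge\sqrt n$ for large $n$, and
$$b_n\ll\min(\nu,d).\tag{11}$$

*Step 1: the distribution.* Take the following independent variables: $V$ uniform on $[0,1/2]$; $U,U'$ uniform on $[0,1]$; $\zeta^1,\dots,\zeta^d$ uniform on $[0,n^{-3}]$; and $\omega^1,\dots,\omega^d$ Bernoulli$(1/2)$. Let $J=\lceil dU'\rceil$. Independently of these, an observation has one of two types.

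- Type I, with probability $q$: $X^J=1+U$, and $X^a=V+\zeta^a$ for $a\ne J$.
- Type II, with probability $1-q$: $X^a=V+\zeta^a+2\omega^a$ for every $a$.

This law is invariant and has a density. The level $\tau=1$ shows that $\theta\ge q$.

If $q\le1/2$, the threshold $t=(3,2,3,\dots,3)$ gives $\|f_t\|^2\ge(1-q)/2\ge1/4$. If $q>1/2$, let $t$ equal $1$ in its last $\lfloor d/2\rfloor$ coordinates and $3$ elsewhere. Then $\|f_t\|^2\ge2q\lfloor d/2\rfloor/d\ge1/3$. Thus $\sigma\ge1/2$.

For $u\in[0,1]^d$, define
$$\chi_i(u)=[X_i\text{ has type I and }U_i\le u^{J_i}],$$
$$Y(u)=\sum_i\big(\chi_i(u)-\mathbb E\chi_i(u)\big),\qquad Z(u)=\sum_ie_i\chi_i(u).$$
Grouping by the value of $J_i$ gives $Y(u)=\sum_aY_a(u^a)$ and $Z(u)=\sum_aZ_a(u^a)$. The suprema of $Y$ and $\pm Z$ are therefore sums of $d$ identically distributed one-dimensional suprema. Deleting $\chi_i$ changes them by at most $1$ and $|e_i|$ respectively, and only when $X_i$ has type I. By Efron–Stein,
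$$\operatorname{Var}(\sup Y)\le\nu,\qquad\operatorname{Var}(\sup(\pm Z))\le\nu.\tag{12}$$

*Step 2: the gap between the means.* Let $H$ be the piecewise linear function with $H(0)=0$ and slope $(2\pi k)^{-1/2}$ on $(k-1,k)$. It is concave. The variable $\sup Z_1$ is the maximum of a Gaussian random walk with an independent binomial$(n,q/d)$ number $N$ of steps. Kac's identity and Jensen's inequality give
$$\mathbb E\sup(\pm Z)=d\,\mathbb EH(N)\le dH(\lambda).\tag{13}$$

Let $\Pi$ be a Poisson process of rate one. We can couple $N$ with a Poisson$(\lambda)$ variable so that their expected absolute difference is at most $n(q/d)^2$. Using the same uniform points for both counts, we get
$$\mathbb E\sup Y_1\ge\beta(\lambda)-n(q/d)^2,\qquad\beta(\lambda):=\mathbb E\sup_{0\le r\le\lambda}(\Pi_r-r).$$
Apply Kac's identity on a regular partition of $[0,\lambda]$ and let the mesh tend to zero. Since $\mathbb E(\Pi_r-r)_+=r\,\mathbb P[\Pi_r=\lfloor r\rfloor]$, this gives
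$$\beta(\lambda)=\int_0^\lambda\mathbb P[\Pi_r=\lfloor r\rfloor]\,dr.$$

For $\lambda\le1$, we have $\beta(\lambda)-H(\lambda)=1-e^{-\lambda}-\lambda/\sqrt{2\pi}\ge0.23\lambda$. On $[k-1,k)$ with $k\ge2$, the integrand is decreasing. By Stirling's bound, it is at least
$$\frac{e^{-k}k^k}{k!}\ge\frac1{\sqrt{2\pi k}}\Big(1-\frac1{12k}\Big).$$
Its total shortfall relative to $H'$ on $[1,\infty)$ is therefore at most $(12\sqrt{2\pi})^{-1}\sum_{k\ge2}k^{-3/2}<0.07$. Hence $\beta(\lambda)\ge H(\lambda)+0.16\min(\lambda,1)$ for all $\lambda$, and
$$\mathbb E\sup Y\ge dH(\lambda)+0.16\min(\nu,d)-\nu/d.\tag{14}$$
The last term is $O(b_n)$, because $d\ge\sqrt\nu$ for large $n$.

*Step 3: sorted thresholds.* We claim that
$$\mathbb E\sup_{u\text{ sorted}}\big(|Y(u)|+|Z(u)|\big)\lesssim b_n.\tag{15}$$
This is the classical chaining argument for lower layers (see Dudley, 1999). For sorted $u$, the variable $\chi_i(u)$ indicates that $X_i$ has type I and that $(U_i',U_i)$ lies in the region $D$ under a nondecreasing function.

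Partition the unit square into dyadic squares of side $2^{-k}$. Let $D_k^-$ be the union of those contained in $D$, and $D_k^+$ the union of those meeting $D$. Each union is a staircase, with at most $4^{2^k}$ possibilities. Each antidiagonal contains at most one square of $D_k^+\setminus D_k^-$, so this set has area at most $2^{1-k}$.

Let the weights $w_i$ be $1$, $e_i$ or $|e_i|$. For a set $R$ in the square, consider the centered sum of $w_i[X_i\text{ has type I},\ (U_i',U_i)\in R]$. By the Bernstein maximal inequality, its expected maximal absolute value over $m$ sets of area at most $a$ is at most
$$C\big(\sqrt{\nu a\log(2m)}+\log(2m)\big).$$
For the sets $D_k^-\setminus D_{k-1}^-$, with $D_{-1}^-$ empty, and for the sets $D_k^+\setminus D_k^-$, this is at most $C(\sqrt\nu+2^k)$.

Summing over $0\le k\le k_1=\lceil\log_2\sqrt\nu\rceil$ gives $Cb_n$. The remainder on $D\setminus D_{k_1}^-$ is dominated by the uncentered sum with weights $|w_i|$ on $D_{k_1}^+\setminus D_{k_1}^-$, plus the mean of that sum. Its expected maximum is at most $C\sqrt\nu$. This proves (15).

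*Step 4: a lower bound on $T$.* Take $t^a=1+u^a$. A type I observation lies in $A_t$ exactly when $\chi_i(u)=1$. A type II observation lies in $A_t$ exactly when all its $\omega^a$ vanish, so it contributes zero to $f_t$. Also $\mathbb E\chi_i(u)=\mathbb E\chi_i(\operatorname{sort}u)$. By (12), (14) and (15),
$$\sqrt n\,T\ge\sup_u\big(Y(u)-Y(\operatorname{sort}u)\big)\ge dH(\lambda)+0.16\min(\nu,d)-O_{\mathbb P}(b_n).\tag{16}$$
If $d\le n$, then $\lambda\ge1$, and so
$$dH(\lambda)\gtrsim d\sqrt\lambda=\sqrt{qnd}\gg\sqrt n\,\ell.\tag{17}$$
Together with (11) and (16), this proves the assertion $\mu\gtrsim\sqrt{qd}$.

*Step 5: the type I part of $W$.* With probability tending to one, the $V_i$ are pairwise more than $n^{-3}$ apart. We work on this event, and write $e_*=\max_i|e_i|=O_{\mathbb P}(\sqrt\ell)$.

For $t\in[0,3]^d$, set $u^a=\min\{1,(t^a-1)_+\}$. For all type I observations except at most one,
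$$[X_i\le t]=[V_i\le\min_at^a]\,\chi_i(u).$$
Their contribution to $\sum_ie_if_t(X_i)$ is therefore at most $2e_*+R^*$ in absolute value, where
$$R^*=\sup_{v,u}\Big|\sum_{i:V_i\le v}e_i\big(\chi_i(u)-\chi_i(\operatorname{sort}u)\big)\Big|.$$
Condition on the data and order the observations by $V_i$. Lévy's inequality gives, for every $y>0$,
$$\mathbb P[R^*>y]\le2\,\mathbb P\big[\sup_u|Z(u)-Z(\operatorname{sort}u)|>y\big].$$
By (12), (13) and (15), the type I contribution is at most $dH(\lambda)+O_{\mathbb P}(b_n)$, uniformly in $t$.

*Step 6: the type II part of $W$.* This step is needed only if $q<1$, in which case $\ell^2\ll d\le n$. Let $k_0=\lceil\log_2n\rceil$. Let $N_*$ be the largest number of type II observations whose $\omega^a$ all vanish on a common set of $k_0$ coordinates. A union bound gives
$$\mathbb P[N_*\ge m]\le d^{k_0}(n2^{-k_0})^m/m!\le2^{k_0^2}/m!.$$
So $N_*\le k_0^2$ with probability tending to one. Let $s=\operatorname{sort}t$, and distinguish two cases.

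If $s^{k_0}\le2$, each of $A_t$ and $A_s$ contains at most $N_*$ observations of type II. Their contribution is at most $2N_*e_*=O_{\mathbb P}(\ell^{5/2})=O_{\mathbb P}(b_n)$.

If $s^{k_0}>2$, we bound the entire sum. Form $t'$ by raising all but the $k_0$ smallest entries of $t$ to $3$. An observation in $A_{t'}\setminus A_t$ has a coordinate above $s^{k_0}$, so it has type II and $2+V_i+n^{-3}>s^{k_0}$. With at most one exception it also has $2+V_i>s^{k_0}$, and then its $\omega^a$ vanish on the $k_0$ retained coordinates. Thus $A_{t'}\setminus A_t$ contains at most $N_*+1$ observations.

The vectors $([X_i\le t'])_{i\le n}$ have Euclidean norm at most $\sqrt n$ and take at most $(d(n+1))^{k_0}\le e^{C\ell^2}$ values. The same statements hold with $s$ in place of $t$. By the Gaussian maximal inequality, uniformly over $t$ in this case,
$$\Big|\sum_ie_if_t(X_i)\Big|=O_{\mathbb P}(\sqrt n\,\ell).$$
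By (17), this is $o_{\mathbb P}(dH(\lambda))$. Combining the two cases with Step 5, we have for every $q$
$$\sqrt n\,W\le dH(\lambda)+O_{\mathbb P}(b_n).\tag{18}$$

*Step 7: conclusion.* Put $y_n=\big(dH(\lambda)+0.08\min(\nu,d)\big)/\sqrt n$. By (11), (16) and (18), $\mathbb P[T>y_n]\to1$ and $\mathbb P[W>y_n]\to0$. Markov's inequality gives
$$\mathbb P[c_W(\alpha)>y_n]\le\mathbb P[W>y_n]/\alpha\to0.$$
Hence $\mathbb P[T>c_W(\alpha)]\to1$ for every $\alpha\in(0,1)$. $\square$
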